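# Crossing the Bridge to the Bounded Constraint Machine: An Exact Law and Sharp Error Rates

Claude

*Autonomous unpublished manuscript*

The Balancing Support Vector Machine (BSVM) joins the Support Vector Machine (SVM) to the Bounded Constraint Machine (BCM) through a slope parameter $v\in[0,\infty]$. It is asymptotically normal for each fixed finite $v$. We ask what becomes of its accuracy on the way to the BCM. For unpenalized linear rules and two Gaussian classes of equal size, we find the exact finite-sample distribution at points along the path. It is an explicit reweighting of a broken-stick model. From it we obtain sharp error rates for every dimension $2\le d=o(n)$. The excess error of the BCM has exact order $1/\log(n/d)$, whereas the parametric order is $d/n$. The transition between the two follows the function $1-c/(e^c-1)$, where $c$ is the dimension divided by the effective number of observations beyond the margins. The most accurate point of the path is the one whose margins pass through the class medians.

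Keywords and phrases: Classification, Efficiency, Extreme regression quantiles, High dimension, Support vector machine.

## 1. INTRODUCTION

Park and Liu [17] proposed the BCM, which maximizes the total margin while confining the training data to the slab $|f|\le1$. They linked it to the SVM by the BSVM, whose loss rises with slope $v$ past the margin. This loss was later studied as the pinball loss [10], also with negative $v$ [11]. Building on [15], Park and Liu proved asymptotic normality for fixed $v<\infty$ and fixed $d$. Their theorem does not cover the BCM, and they left the efficient choice of $v$ open.

This article asks how accurate the BCM is, and where on the path the parametric rate is lost. Three lines of work come close to the question.

First, Lee and Wang [16] computed the efficiency of the SVM for Gaussian classes in fixed dimension.

Second, the direction of the unpenalized BSVM is a regression quantile, which becomes extreme as $v\to\infty$. Knight [13] and Chernozhukov [7] obtained limits of extreme regression quantiles in fixed dimension, as solutions of optimization problems driven by Poisson processes. The density formulas in [7, 14] retain the unevaluated probability that a basis is optimal.

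Third, when $d/n$ tends to a positive constant, sharp asymptotics are known for the SVM [12], for quantile regression at a fixed level [2], and for the value of a Gaussian linear program [21]. Replica calculations treat expected shortfall in the same regime [6]. When $d\to\infty$ and $d=o(n)$, the leading order of the value of a random linear program was found in [3]. That order does not determine the error of the optimizer.

We evaluate the optimality probability exactly. A single formula then covers fixed and growing dimension, and central and extreme quantile levels, with no relation imposed between the level and the dimension. It gives explicit limit laws in fixed dimension and a closed-form error in growing dimension.

Section 2 sets up the classifiers and Section 3 gives the exact law. Section 4 derives the error rates and the best value of $v$. Section 5 discusses the scope of the results. All proofs are in the Appendix.

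## 2. THE BSVM AND THE BCM

### 2.1 The setting

We observe $n=2m$ independent points $x_i\in\mathbb R^d$, $d\ge2$, with $m$ points in each class $y_i=\pm1$. The classes are Gaussian with distinct means and a common nonsingular covariance. Over $f(x)=b+w^Tx$, the BSVM minimizes

$$\sum_i\big\{1-y_if(x_i)+(1+v)[y_if(x_i)-1]_+\big\},\tag{1}$$

and the BCM solves

$$\max\sum_i y_if(x_i)\quad\text{subject to } |f(x_i)|\le1 \text{ for all } i.\tag{2}$$

The BSVM with $v=\infty$ keeps only the constraints $y_if(x_i)\le1$. We omit the ridge penalty, which is also asymptotically negligible in the theory of [17].

Both methods are then affine equivariant, so we take $x_i\sim N(y_i\mu,I)$ and put $\Delta=\|\mu\|$. Let $z_i=y_ix_i$ and $\xi_i=z_i-\mu$, with averages $\bar z$ and $\bar\xi$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $h=\phi/\bar\Phi$.

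For a unit vector $u$ at angle $\theta$ to $\mu$, put $\delta=\Delta\cos\theta$, $\zeta_i=u^T\xi_i$ and $\bar\zeta=u^T\bar\xi$. With equal priors, the error of the rule $\operatorname{sign}(u^Tx-\beta)$ exceeds the Bayes error by

$$\mathcal E=\tfrac12\{\bar\Phi(\delta-\beta)+\bar\Phi(\delta+\beta)\}-\bar\Phi(\Delta)\sim\tfrac12\Delta\phi(\Delta)(\sin^2\theta+\beta^2),\tag{3}$$

where the equivalence holds as $\theta,\beta\to0$.

### 2.2 Indexing the path

As in the $\nu$-SVM [20], we index the path by the fractional number $k$ of observations per class that lie beyond the margin. Let $\nu=k/m$. Let $\mathcal A_k$ consist of the vectors $a\in[0,1]^n$ that sum to $k$ over each class. Following the reduced convex hulls of [4], define

$$Z_k=\Big\{\sum_i(a_i-\nu)z_i:\ a\in\mathcal A_k\Big\}.$$

Let $A$ be the largest number with $A\bar z\in Z_k$, and let $a$ represent this point. Let $u$ be the outer unit normal of $Z_k$ there. For $\sigma=\pm$, let $t_\sigma$ be the $\lceil k\rceil$-th largest $\zeta_i$ in class $\sigma$. The **BSVM at level $k$** is the rule with direction $u$ and threshold $\beta=(t_+-t_-)/2$.

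The margin set $B_\sigma$ consists of the members of class $\sigma$ with $\zeta_i=t_\sigma$. Put $p_\sigma=|B_\sigma|$, $q_\sigma=p_\sigma-1$ and $q=d-1$.

**Proposition 1.** *Let $0<k\le m-d$. Almost surely the following hold. The vectors $u$ and $a$ are unique, and $q_++q_-=q$. The weight $a_i$ is $1$ if $\zeta_i>t_{y_i}$, is $0$ if $\zeta_i<t_{y_i}$, and lies in $(0,1]$ otherwise. If $2\delta+t_++t_->0$, then*

$$f_k(x)=\frac{2(u^Tx-\beta)}{2\delta+t_++t_-}\quad\text{minimizes (1) for}\quad v=v_k:=\frac n{2k+A}-1,$$

*and it is the only minimizer when $k$ is not an integer. For $k\le1$, $f_k$ does not depend on $k$ and solves the problem with $v=\infty$.*

If the first axis is taken along $\bar z$, then $u\propto(1,-\hat\gamma)$. Here $\hat\gamma$ is the slope of the $(1-\nu)$-th regression quantile of the first coordinate of $z_i$ on the others, with one intercept per class.

## 3. EXACT DISTRIBUTION OF THE BSVM

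Call $(B_+,B_-,a,\zeta)$ the configuration. We define a reference law $Q$ for it in three steps.

**Step 1.** Draw $q_+$ from the binomial distribution with parameters $q$ and $1/2$, and set $q_-=q-q_+$. Given these, treat the classes independently.

**Step 2.** Break $[0,k]$ at $q_\sigma$ independent uniform points. A piece of length $L$ supplies one margin weight $L-\lceil L\rceil+1$ and $\lceil L\rceil-1$ further weights equal to one. This gives $N_\sigma=\sum\lceil L\rceil$ positive weights. Add zeros, and assign the weights to class $\sigma$ in random order.

**Step 3.** Draw $\bar\Phi(t_\sigma)$ from $\mathrm{Beta}(N_\sigma,m+1-N_\sigma)$, and put $\zeta_i=t_\sigma$ on the margin. Draw the other $\zeta_i$ as independent standard normals, conditioned to lie above $t_\sigma$ for weight one and below it for weight zero.

For a configuration and a unit vector $u$, define

$$A=\frac{\sum_i(a_i-\nu)\zeta_i}{\delta+\bar\zeta},\qquad V=\sum_ia_i^2-2k\nu,\qquad V_B=\sum_\sigma\sum_{i\in B_\sigma}(a_i-\bar a_\sigma)^2,\tag{4}$$

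where $\bar a_\sigma$ is the mean weight on $B_\sigma$. For the BSVM this $A$ agrees with that of Section 2.2. Also put

$$U=V+A^2/n,\qquad r=V_B/U,\qquad W=A^2\Delta^2\sin^2\theta/U.$$

**Theorem 1.** *Let $0<k\le m-d$. With respect to the product of $Q$ and surface measure on the sphere, the configuration and direction of the BSVM at level $k$ have joint density*

$$h(t_+)^{q_+}h(t_-)^{q_-}\Big(\frac{2k}{\sqrt{2\pi U}}\Big)^{q}\Big(1-r+\frac{rW}q\Big)e^{-W/2}\,I_{\{\delta+\bar\zeta>0\}}.\tag{5}$$

No optimization problem remains in (5). The proof combines two standard tools, the Blaschke–Petkantschin and Kac–Rice formulas. Step 2 reflects the classical dissection of a dilated simplex into slices of cubes, which underlies Worpitzky's identity. Related counts occur for higher-order Delaunay simplices [8].

## 4. ASYMPTOTIC ERROR OF THE BSVM AND THE BCM

Let $n\to\infty$, with $d$ and $k>0$ allowed to depend on $n$. We impose two conditions.

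**A1** $\Delta>0$ is fixed and $2\le d=o(n)$.

**A2** $\limsup\nu<\Phi(\Delta)$.

Define

$$t_0=\bar\Phi^{-1}\Big(\frac{k+d}m\Big),\quad h_0=h(t_0),\quad c=\frac d{2k},\quad s^2=\frac{2(1-\nu)}{d\,h_0^2}\Big(1-\frac c{e^c-1}\Big).\tag{6}$$

For the BCM, these quantities and $Q$ are taken with $k=1$.

By Lemma 2 in the Appendix, $2\delta+t_++t_->0$ with probability tending to one, and

$$1+v_k=\{1+o_P(1)\}\frac{\Delta}{\nu(\Delta+h_0)}.\tag{7}$$

The proof of Theorem 4 shows that A2 admits the levels corresponding to all $v\ge0$.

### 4.1 Fixed dimension

Let $u_\perp\in\mathbb R^q$ be the component of $u$ orthogonal to $\mu$.

**Theorem 2.** *Suppose A1 and A2 hold and $d$ is fixed.*

*(i) If $k\to\infty$, then $\big(u_\perp/\sqrt{s^2+1/(n\Delta^2)},\ \beta/s\big)\to N(0,I_d)$ in distribution.*

*(ii) For the BSVM at a fixed level $k$, and for the BCM with $k=1$,*

$$\mathcal E\log n\ \to\ \frac{\Delta\phi(\Delta)}{16}\Big\{\frac{\|a\|^2}{k^2}\,\chi^2_{d-1+2\iota}+\log^2\frac{\Gamma_+}{\Gamma_-}\Big\}$$

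*in distribution. The weights $a$ come from Steps 1 and 2. Given those steps, $\iota$ is Bernoulli with mean $V_B/\|a\|^2$, $\Gamma_\sigma$ is gamma with shape $N_\sigma$ and unit scale, and $\chi^2_{d-1+2\iota}$, $\Gamma_+$, $\Gamma_-$ are independent.*

### 4.2 Growing dimension

**Theorem 3.** *Suppose A1 and A2 hold and $d\to\infty$. The BSVM at level $k$ satisfies*

$$\mathcal E=\{1+o_P(1)\}\,\frac{\Delta\phi(\Delta)}2\Big\{\frac d{n\Delta^2}+\frac{2(1-\nu)}{h_0^2}\Big(1-\frac c{e^c-1}\Big)\Big\}.\tag{8}$$

*The BCM satisfies (8) with $k=1$, that is,*

$$\mathcal E=\{1+o_P(1)\}\,\frac{\Delta\phi(\Delta)}{2\log(n/d)}.$$

The BCM is therefore consistent whenever $d=o(n)$. To reach a small excess error $\varepsilon$, however, it needs a number of observations per dimension that is exponential in $1/\varepsilon$.

### 4.3 Effect of $v$

Fixing $k$ makes $v_k$ depend on the data. The next result fixes $v$ in advance.

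**Theorem 4.** *Suppose A1 holds and $d/\log n\to\infty$. Let $v=v_n\in[0,\infty)$ be any deterministic sequence, and let $k$ be the smallest positive root of $(1+v)\nu(\Delta+h_0)=\Delta$. With probability tending to one, (1) has a unique minimizer. Its excess error satisfies (8).*

When $\nu\to0$ we have $c\sim v\,d\,h_0/(n\Delta)$. The error thus reaches the order of the BCM's error when $v$ is of order $(n/d)/\sqrt{\log(n/d)}$.

In Theorems 2(i) and 3 the level enters only through $s^2$, and the error increases with $s^2$. Minimizing $s^2$ identifies the best point of the path.

**Corollary 1.** *Under A1 and A2, $\liminf ns^2\ge\pi/2$, and $ns^2\to\pi/2$ if and only if $\nu\to1/2$. In that case*

$$v_k\to v^*=\frac{\Delta-\sqrt{2/\pi}}{\Delta+\sqrt{2/\pi}}\quad\text{in probability}.$$

The best level $k=m/2$ requires neither tuning nor knowledge of $\Delta$. The corresponding slope is always below one, and it is negative when $\Delta<\sqrt{2/\pi}$. Fisher's discriminant has the error obtained by putting $s^2=1/n$ [18]. Hence, as $d\to\infty$, the best BSVM has relative efficiency $(1+\Delta^2)/(1+\pi\Delta^2/2)$, which exceeds $2/\pi$ for every $\Delta$.

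The variances in the toy example of [17, Section 4.2] stay bounded as $v\to\infty$, which might suggest a root-$n$ rate for the BCM. That calculation takes the population slope to be $1$ for every $v$. With $Z\sim N(1,1)$, slope $1$ is stationary only if $(1+v)E[ZI_{\{Z>1\}}]=1$. This holds only at $v=v^*\approx0.11$.

## 5. DISCUSSION

Every observation enters the objective of the BCM, but only through $\bar z$. The shape of the classes is learned from $d+1$ extreme points. The two terms in (8) are the costs of estimating the mean difference and of learning the shape, and only the second depends on $v$.

Our results assume Gaussian classes of equal size, no penalty and no contamination. They do not conflict with the good performance of the BCM on the bounded design in Example 1 of [17]. Theorems 2 and 3 cover all dimensions $d=o(n)$ when the level is prescribed. For a prescribed finite slope, we have proved (8) only when $d/\log n\to\infty$.

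## APPENDIX

### Proof of Proposition 1

The vector $\nu\mathbf 1$ is relatively interior to $\mathcal A_k$, so $0$ is almost surely interior to $Z_k$. The polytope $Z_k$ depends only on the residuals $z_i-\bar z$, which are independent of $\bar z$. Hence $A\bar z$ lies almost surely in the relative interior of a facet, and $u$ is unique.

The preimage of this facet is the face of $\mathcal A_k$ that maximizes $\sum a_i\zeta_i$. On this face, weights above the thresholds are one and weights below are zero. Its dimension is therefore at most $q_++q_-$, and it is at least $q$. Almost surely no $d+2$ observations lie on two parallel hyperplanes, so $q_++q_-\le q$.

The face thus maps bijectively onto the facet, and $a$ lies in its relative interior. The weights on $B_\sigma$ lie in $(0,1)$ if $q_\sigma\ge1$. If $q_\sigma=0$, the single weight is $k-\lceil k\rceil+1$.

We have $\sum a_iy_i=0$ and $(1+v_k)\sum a_iz_i=n\bar z$. These are the subgradient conditions for (1) at $f_k$. If $k$ is not an integer, complementary slackness forces every minimizer to agree with $f_k$ at the $d+1$ margin points, which gives uniqueness.

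For $k\le1$ we have $Z_k=kZ_1$, and the $t_\sigma$ are class maxima. The numbers $(1+v_k)a_i$ are then Lagrange multipliers for the problem with $v=\infty$. $\square$

### Proof of Theorem 1

In each class, fix a candidate set $B_\sigma$ and a candidate set of $j_\sigma$ indices beyond the margin. Put $N_\sigma=j_\sigma+p_\sigma$. Up to a null event, these are the true sets and $(u,a)$ is the true pair exactly when the following hold:

* the $\zeta_i$ are tied and ordered as prescribed, and $u^T\bar z>0$;
* the margin weights lie in $(0,1]$ and have class sums $k-j_\sigma$;
* $\sum(a_i-\nu)z_i$ is a multiple of $\bar z$.

Indeed, projection on $u$ shows that the multiple is the number $A>0$ in (4). The ordering then makes $u$ an outer normal of $Z_k$ at $A\bar z$.

Write $z_i=(\delta+\zeta_i)u+g_i$ with $g_i\in u^\perp$. Put $\alpha_i=a_i-\nu-A/n$, so that $\sum\alpha_i=-A$ and $\|\alpha\|^2=U$. The third condition becomes

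$$F(a):=\sum_i\alpha_ig_i=0.$$

*Change of variables.* Choose a base point in each $B_\sigma$ and subtract it from the other points of that set. This gives $q$ vectors. The linear Blaschke–Petkantschin formula [19, Theorem 7.2.1] states that

$$\int_{(\mathbb R^d)^q}\varphi=\frac12\int_{S^{d-1}}\int_{(u^\perp)^q}\varphi\,J\ du,$$

where $J$ is the absolute determinant of the $q$ vectors in $u^\perp$. Summing over the two unit normals removes the factor $1/2$. After this change of variables, the margin points contribute $\prod_\sigma\phi(t_\sigma)^{p_\sigma}dt_\sigma$. The other $\zeta_i$ are standard normal. The $g_i$ are independent $N(\mu',I_q)$, weighted by $J$, where $\mu'$ is the projection of $\mu$ on $u^\perp$.

Given $u$ and $\zeta$, the number $A$ does not depend on the margin weights. So $F$ is a Gaussian affine function of the $q$ free weights, with absolute Jacobian $J$. The weighted Kac–Rice formula [1, Theorem 6.4] gives, for a Borel set $D$ of weights,

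$$E\big[J\,\#\{a\in D:F(a)=0\}\big]=\int_DE[J^2\mid F(a)=0]\,(2\pi U)^{-q/2}e^{-W/2}\,da.\tag{9}$$

Here we used $F(a)\sim N(-A\mu',UI_q)$ and $\|\mu'\|=\Delta\sin\theta$.

*The determinant.* Put $B=B_+\cup B_-$. Let $O$ be a $(d+1)\times q$ matrix whose orthonormal columns span the vectors that sum to zero on each $B_\sigma$. Let $H=O^T(g_i^T)_{i\in B}$. Since $\det(I_{q_\sigma}+\mathbf 1\mathbf 1^T)=p_\sigma$, we have $J^2=p_+p_-(\det H)^2$.

Take the first axis of $u^\perp$ along $\mu'$, and put $\kappa=O^T\alpha_B/\sqrt U$, so that $\|\kappa\|^2=r$. Given $F(a)=0$, the columns of $H$ are independent Gaussian vectors with covariance $\Sigma=I-\kappa\kappa^T$. The first has mean $M=\sqrt W\kappa$, and the others are centered. Expanding the determinant gives

$$E[(\det H)^2\mid F(a)=0]=q!\det\Sigma+(q-1)!\,M^T\operatorname{adj}(\Sigma)M.\tag{10}$$

This equals $q!(1-r+rW/q)$.

*Comparison with $Q$.* Sum over the index sets, and normalize the remaining $\zeta_i$ to have the truncated laws of Step 3. On $\{\delta+\bar\zeta>0\}$ the density is

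$$q!\prod_\sigma\frac{m!\,\phi(t_\sigma)^{p_\sigma}\bar\Phi(t_\sigma)^{j_\sigma}\Phi(t_\sigma)^{m-N_\sigma}}{q_\sigma!\,j_\sigma!\,(m-N_\sigma)!}\cdot\frac{(1-r+rW/q)e^{-W/2}}{(2\pi U)^{q/2}}.\tag{11}$$

Under $Q$ the lengths in class $\sigma$ have density $q_\sigma!/k^{q_\sigma}$. Each value of $j_\sigma$ and of the margin weights arises from $\binom{j_\sigma+q_\sigma}{q_\sigma}$ vectors of lengths. Multiplying by the binomial and beta factors gives the $Q$-density

$$\frac{q!}{(2k)^q}\prod_\sigma\frac{m!\,\phi(t_\sigma)\bar\Phi(t_\sigma)^{j_\sigma+q_\sigma}\Phi(t_\sigma)^{m-N_\sigma}}{q_\sigma!\,j_\sigma!\,(m-N_\sigma)!}.$$

The ratio of (11) to this expression is (5). $\square$

### Proofs of Theorem 2 and Theorem 3

We need three lemmas. The first constructs a good competitor, the second locates the solution roughly, and the third simplifies (5) and extends the resulting bound to the BCM. By passing to subsequences, we may assume that $\nu$ converges and that $c$ converges in $[0,\infty]$.

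For the BCM, let $u$ be the direction of $w$, and define $t_\sigma$ by $\delta+t_\sigma=\max_i\sigma u^Tx_i$. Again $\beta=(t_+-t_-)/2$. For both classifiers, $u$ minimizes

$$\Lambda(w)=\frac{T(w)-w^T\bar\xi}{w^T\bar z}\quad\text{over } w^T\bar z>0,$$

where

$$T(w)=\begin{cases}(2k)^{-1}\max_{a\in\mathcal A_k}\sum_i a_iw^T\xi_i&\text{for the BSVM},\\[2pt] \tfrac12(\max_iw^Tx_i-\min_iw^Tx_i)-w^T\mu&\text{for the BCM}.\end{cases}$$

For the BSVM, $A=2k\Lambda(u)$. In both cases

$$\Lambda(u)\ge\frac{(t_++t_-)/2-\bar\zeta}{\Delta\cos\theta+\bar\zeta}.\tag{12}$$

Note also that $\|\bar\xi\|\le(d/n)^{1/4}$ with probability tending to one.

**Lemma 1.** *Assume A1 and put $t_1=\bar\Phi^{-1}(d/n)$. Suppose that either $\rho=\sqrt{t_1}$, or $d\to\infty$ and $\rho>\sqrt2$ is constant. Let $\lambda=(1+\rho^2/t_1^2)^{1/2}$. With probability tending to one there is a $w$ with $w^T\mu=\Delta$ and $\|w\|\le\lambda$ such that $T(w)\le\lambda t_1$ for the BCM and for every level $k$.*

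*Proof.* Let $\zeta^0\in\mathbb R^n$ and $G\in\mathbb R^{n\times q}$ hold the coordinates of the $\xi_i$ along and orthogonal to $\mu$. Put $K=\lambda[-t_1-\Delta,t_1]^n$. It suffices to find $\gamma$ with $\|\gamma\|\le\rho/t_1$ and $\zeta^0+G\gamma\in K$. Then $w=\mu/\Delta+\gamma$ satisfies $w^T\xi_i\le\lambda t_1$. Since eventually $\lambda\le2$, it also satisfies $|w^Tx_i|\le\Delta+\lambda t_1$.

Suppose no such $\gamma$ exists. Separation gives $\min_{\|a\|=1}\max_\gamma\{a^TG\gamma+\varphi(a)\}<0$, where $\varphi(a)=a^T\zeta^0-\min_{x\in K}a^Tx$. By Gordon's inequality [9], in the form of [22, Theorem 3(i)] and conditionally on $\zeta^0$, this has probability at most

$$2P\Big(\min_{\|a\|=1}\max_\gamma\{g^T\gamma+\|\gamma\|a^Tg'+\varphi(a)\}\le0\Big),$$

where $g\in\mathbb R^q$ and $g'\in\mathbb R^n$ are independent standard normal vectors.

Taking $\gamma=\rho g/(t_1\|g\|)$ shows that the last event implies

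$$\rho^2\|g\|^2\le t_1^2\operatorname{dist}^2(\zeta^0+\rho g'/t_1,K).$$

The coordinates of $\zeta^0+\rho g'/t_1$ are independent $N(0,\lambda^2)$. For standard normal $Z$ and $t\to\infty$, $E(Z-t)_+^l\sim l!\,\bar\Phi(t)/t^l$. Hence the right side has mean $(2+o(1))d$ and variance $O(d)$. Markov's inequality finishes the first case, and Chebyshev's inequality finishes the second. $\square$

**Lemma 2.** *Under A1 and A2, for both classifiers,*

$$\cos\theta\to1,\qquad h(t_\pm)/h_0\to1,\qquad\Delta\Lambda(u)/h_0\to1\tag{13}$$

*in probability. For any $\eta_n\to0$, the convergence is uniform over levels in $[(1-\eta_n)k,(1+\eta_n)k]$.*

*Proof.* First let $\nu$ have a positive limit. Halfspaces have VC dimension $d+1=o(n)$. So in each class the empirical distribution function of $w^T\xi_i$ converges to $\Phi$, uniformly over unit vectors $w$. Thus $t_\sigma-t_0\to0$, and the same holds uniformly in every direction.

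By symmetrization and contraction [5], the class averages of $(w^T\xi_i-t_0)_+$ are within $O_P(\sqrt{d/n})$ of their mean, uniformly in $w$. The contribution of class $\sigma$ to $2T$ is $t_\sigma+k^{-1}\sum_{y_i=\sigma}(\zeta_i-t_\sigma)_+$. It follows that $T(w)-h_0\to0$ uniformly over unit vectors. Comparing $\Lambda(u)$ with $\Lambda(\mu/\Delta)$ gives (13).

Now let $\nu\to0$, so that $h_0\sim t_0\to\infty$. Fix $\eta\in(0,1)$ and put $\pi_n=\{(k+d)/m\}^{1-\eta}$. Consider the event that some halfspace of probability at least $\pi_n$ contains fewer than $m\pi_n/2$ of the $\xi_i$ of a given class. By the relative VC inequality [5, Theorem 5.1], its probability is at most

$$4\{2em/(d+1)\}^{d+1}e^{-m\pi_n/16}\to0.$$

At most $k=o(m\pi_n)$ points of class $\sigma$ have $\zeta_i>t_\sigma$. As $\eta$ is arbitrary, $t_\sigma\ge(1-o_P(1))t_0$.

We also have $\Lambda(u)\le(1+o_P(1))t_0/\Delta$. For $k\le d$, which includes the BCM, this follows from Lemma 1 because $t_1\sim t_0$. For $k>d$, take $w=\mu/\Delta$ and use

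$$T(w)\le t_0+(2k)^{-1}\sum_i(\zeta_i^0-t_0)_+=t_0+O_P(1/t_0).$$

Together with (12), these bounds force $\cos\theta\to1$, $t_\sigma/t_0\to1$ and $\Delta\Lambda(u)/t_0\to1$. In both cases the same events serve for all levels in the stated window. $\square$

Let $G_n$ be the event that the three quantities in (13) are within $o(1)$ of one. The tolerance decreases slowly enough that $P(G_n)\to1$. Let $\mathcal C$ record $p_\pm$, $N_\pm$, $t_\pm$ and the margin weights. For the BCM, the margin weights are the multipliers defined in the next proof, and $N_\sigma=p_\sigma$. Put

$$\omega^2=\frac V{(2kh_0)^2}+\frac1{n\Delta^2},\qquad r_0=\frac{V_B}{(2kh_0\omega)^2},\qquad W_0=\frac{\|u_\perp\|^2}{\omega^2}.$$

**Lemma 3.** *Under A1 and A2, for both classifiers, there is $\epsilon=\epsilon_n\to0$ such that on $G_n$ the density of $(\mathcal C,u_\perp)$, with respect to $Q$ times Lebesgue measure, is at most*

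$$\frac{(1+\epsilon)^d\,e^{-(1-\epsilon)W_0/2}}{(2\pi\omega^2)^{q/2}}\Big\{1-r_0+\frac{r_0W_0}q+\epsilon d\Big(1+\frac{W_0}q\Big)\Big\}.\tag{14}$$

*Proof.* For the BSVM, uniformly on $G_n$,

$$A\sim2kh_0/\Delta,\qquad U\sim(2kh_0\omega)^2,\qquad W\sim W_0.\tag{15}$$

Also $r-r_0\to0$ and $du=du_\perp/\cos\theta$. Substituting in (5) and integrating out the remaining $\zeta_i$ gives (14).

For the BCM, take a vertex solution of (2). It has $d+1$ active constraints. Let $B_\sigma$ be the set of points, of either class, with $f(x_i)=\sigma$. Put $e_i=\sigma y_i$ on $B_\sigma$. The equation for the intercept shows that the multipliers have equal sums on $B_+$ and $B_-$. Normalize these sums to one and call the multipliers $a_i$. The equation for $w$ is then $\sum\alpha_iz_i=0$, where

$$\alpha_i=e_ia_i-\tau\ \text{ on } B,\qquad \alpha_i=-\tau\ \text{ elsewhere},\qquad n\tau=2\{1+\Lambda(u)\}.$$

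The derivation of (9) applies with the points $e_iz_i$ on the margins, $A=-\sum\alpha_i$ and $U=\|\alpha\|^2$. In particular, a zero multiplier on $B$ has probability zero, so the solution is unique.

On $G_n$ we have $A=n\tau+O(1)$ and $U=\|a\|^2+O(h_0^2/n)$. Moreover $h_0^2/n=o(1/d)$ and $\|a\|^2\ge4/(d+1)$. Hence (15) still holds.

Let $\ell_\sigma$ count the points of $B_\sigma$ with $e_i=-1$, and put $\ell=\ell_++\ell_-$. The terms with $\ell=0$ are bounded by the BSVM density at $k=1$, since the BCM only adds feasibility constraints. For $\ell\ge1$, the factors in (11) change as follows.

* The number of index sets is at most $\prod_\sigma\binom m{p_\sigma-\ell_\sigma}\binom m{\ell_\sigma}\le2^\ell\prod_\sigma\binom m{p_\sigma}\binom{p_\sigma}{\ell_\sigma}$.
* Each point with $e_i=-1$ contributes $\phi(t_\sigma+2\delta)\le e^{-2\delta t_\sigma}\phi(t_\sigma)$ in place of $\phi(t_\sigma)$.
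* The nonmargin points are feasible with probability at most $2^\ell\prod_\sigma\Phi(t_\sigma)^{m-p_\sigma}$, because $\Phi(t_\sigma)\ge1/2$.
* Formula (10) holds with $\kappa=O^T(e_i\alpha_i)_{i\in B}/\sqrt U$ and $M=\sqrt W\kappa+\Delta\sin\theta\,O^T(e_i)_{i\in B}$. Since $0\preceq\Sigma\preceq I$, its value is at most $Cq!(1+W/q)$, where $C$ depends only on $\Delta$.

On $G_n$ we have $4e^{-2\delta t_\sigma}\le\epsilon'$ for some $\epsilon'\to0$. Summing over $\ell\ge1$ gives a factor at most

$$(1+\epsilon')^{d+1}-1\le(d+1)\epsilon'(1+\epsilon')^d.$$

This is absorbed by the last term of (14). $\square$

Since $h$ is increasing, the mean value theorem gives, on $G_n$,

$$\beta=\frac{1+o(1)}{2h_0}\log\frac{\bar\Phi(t_-)}{\bar\Phi(t_+)}.\tag{16}$$

**Fixed dimension.** With $\epsilon=0$, (14) is a probability density. Under it, $\mathcal C$ has law $Q$. Given $\mathcal C$, the vector $u_\perp$ is spherically symmetric with $\|u_\perp\|^2=\omega^2\chi^2_{q+2\iota}$, where $\iota$ is Bernoulli with mean $r_0$. For fixed $d$, (14) exceeds this density by a function whose integral is $o(1)$. Since $P(G_n)\to1$, the true law is within $o(1)$ of this law in total variation.

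If $k\to\infty$, then $V=2k(1-\nu)+O(1)$, $r_0\to0$ and $N_\sigma=k+O(1)$. Also $s^2\sim(1-\nu)/(2kh_0^2)$. By the normal limit of the beta distribution, the variables $\sqrt{k/(1-\nu)}\log\{\bar\Phi(t_\sigma)/\nu\}$ are asymptotically independent standard normals. With (16), this proves Theorem 2(i).

If $k$ is fixed, then $h_0^2\sim2\log n$ and $(2kh_0\omega)^2\to\|a\|^2$. Given the weights, $m\bar\Phi(t_\sigma)$ converges in law to $\Gamma_\sigma$. Equations (3) and (16) give Theorem 2(ii). $\square$

**Growing dimension.** Call an event *negligible* if its intersection with $G_n$ has probability at most $e^{-c_1d}$, for some $c_1>0$ and all large $n$. Integrating (14) over $u_\perp$ gives $e^{o(d)}$. Thus every event determined by $\mathcal C$ whose $Q$-probability is exponentially small in $d$ is negligible.

Write $X\simeq Y$ if $\{|X/Y-1|>\eta\}$ is negligible for each $\eta>0$. The chi-square tail bounds applied to (14) give $W_0\simeq d$. Therefore

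$$\sin^2\theta\simeq\frac d{n\Delta^2}+\frac{c^2V}{d\,h_0^2}.\tag{17}$$

Under $Q$, we have $V=\sum_i\psi(L_i)-2k\nu$, where $\psi(x)=\lfloor x\rfloor+(x-\lfloor x\rfloor)^2$ is continuous and increasing, with $\psi(x)\le x$. Represent the lengths in class $\sigma$ as $L_i=kE_i/S_\sigma$. Here the $E_i$ are independent standard exponentials and $S_\sigma$ is their class sum. For each $\eta>0$, outside an event of exponentially small $Q$-probability,

$$|2p_\sigma/d-1|\le\eta\quad\text{and}\quad(1-\eta)E_i/c\le L_i\le(1+\eta)E_i/c\ \text{ for all } i.\tag{18}$$

*The threshold.* We always have $N_\sigma\ge\max(k,p_\sigma)$, so $N_\sigma\ge(k+d)/4$ outside a negligible event. Put $x=\eta\sqrt{d/(k+d)}$ with $\eta$ small. The event $|N_+/N_--1|>x$ is negligible in each of the three regimes:

* If $c\to0$, use $k\le N_\sigma\le k+d$.
* If $c\to\infty$, use $p_\sigma\le N_\sigma\le p_\sigma+k$.
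* Otherwise, use (18) and Cramér's bound for the sums of $\lceil(1\pm\eta')E_i/c\rceil$, with $\eta'$ sufficiently small.

The binomial Chernoff bounds give

$$Q\big(|m\bar\Phi(t_\sigma)/N_\sigma-1|>x\mid N_\sigma\big)\le2e^{-N_\sigma x^2/4}.\tag{19}$$

By (16), $\beta^2\le Cx^2/h_0^2$ outside a negligible event. Since $1-c/(e^c-1)\asymp d/(k+d)$, this is at most $C'\eta^2ds^2$. So $\beta$ does not contribute to the leading term of (3).

It remains to evaluate (17).

*Case $c\to0$.* Here $|V-2k(1-\nu)|\le(d+1)/4$. Hence $c^2V/d\sim c(1-\nu)$, which gives (8).

*Case $c\to c_0\in(0,\infty)$.* Now $\nu\to0$, and the term $2k\nu$ contributes only $d/n$ to $c^2V/d$. By (18) and Cramér's bound,

$$\frac{c^2V}d\simeq c^2E\psi(E_1/c)=2c^2\int_0^\infty(x-\lfloor x\rfloor)e^{-cx}dx=2\Big(1-\frac c{e^c-1}\Big).$$

This gives (8).

*Case $c\to\infty$, which includes the BCM.* We must show that $h_0^2\sin^2\theta\to2$.

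For the lower bound, use $\psi(x)\ge\min(x,1)^2$. For any fixed $M_0$ and large $n$, (18) gives $c^2\psi(L_i)\ge(1-\eta)^2\min(E_i,M_0)^2$. Apply Hoeffding's inequality and take $M_0$ large. Since $E(E_1^2)=2$, (17) shows that $\{h_0^2\sin^2\theta<2-\eta\}$ is negligible for every $\eta>0$.

For the upper bound, note that $N_\sigma\simeq d/2$. By (19), $\bar\Phi(t_\sigma)\simeq d/n$. Thus $t_\sigma\ge t_1-\eta/t_1$ outside a negligible event. Intersect $G_n$ with the event of Lemma 1 for $\rho^2=2+\eta$, and with the event $\|\bar\xi\|\le(d/n)^{1/4}$. The last bound is $o(t_1^{-2})$. The inequality $\Lambda(u)\le\Lambda(w)$ and (12) give

$$\frac{t_1-\eta/t_1}{\cos\theta}\le\lambda t_1\{1+o(t_1^{-2})\}.$$

Hence $t_1^2\tan^2\theta\le2+3\eta+o(1)$. Since $t_1^2\sim h_0^2\sim2\log(n/d)$, Theorem 3 follows. $\square$

### Proof of Theorem 4

As $d/m\to0$, the function $\nu(\Delta+h_0)$ converges to $F_0(\nu)=\nu\Delta+\phi(\bar\Phi^{-1}(\nu))$, uniformly for $\nu$ bounded away from one. We have $F_0(0)=0$, $F_0(1)=\Delta$ and $F_0'(\nu)=\Delta+\bar\Phi^{-1}(\nu)$. So $F_0$ increases strictly on $[0,\Phi(\Delta)]$ and ends that interval above $\Delta$. The root $k$ therefore exists for large $n$ and satisfies A2. Pass to a subsequence along which $\nu$ and $c$ converge.

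Apply (7) at the levels $(1\pm\eta)k$ for small $\eta$. If $\nu\to0$, these levels change $h_0$ by a factor $1+o(1)$. Otherwise, use the strict monotonicity of $F_0$. In both cases the two slopes lie on opposite sides of $v$ with probability tending to one. By continuity, we may choose $\eta_n\to0$ so that, with probability tending to one, $v_{k'}=v$ for some $k'$ in the window $[(1-\eta_n)k,(1+\eta_n)k]$. By Lemma 2, $2\delta+t_++t_->0$ throughout this window with probability tending to one.

Fix $\eta>0$. Call a level $k'$ in the window *bad* if it is an integer, if the almost sure conclusions on $u$, $a$ and $B_\pm$ in the proof of Proposition 1 fail, or if its excess error differs from the value in (8) by a factor outside $1\pm\eta$.

The proof of Theorem 3 applies to every sequence of levels in the window. By Lemmas 1 and 2, it can be run on a single event of probability tending to one. On that event, each noninteger level is bad with probability at most $e^{-c_1d}$, uniformly over the window. By Fubini's theorem and Markov's inequality, the bad levels have Lebesgue measure at most $ke^{-c_1d/2}$ with probability tending to one.

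Put $R=\|\bar z\|$, and condition on $\bar z/R$ and on all the $z_i-\bar z$. These determine the rule at every level, the bad set, and the length $D(k')=AR$ of the exit point of $Z_{k'}$. The function $D$ is concave on $[0,m]$. It satisfies $0\le D(k')\le L_0\min(k',m-k')$, where $L_0=4\max_i\|z_i-\bar z\|$. So it is $L_0$-Lipschitz, and $L_0\le n$ with probability tending to one.

The equation $v_{k'}=v$ reads

$$R=\frac{D(k')}{n/(1+v)-2k'}.$$

On the window the denominator equals $2kh_0/\Delta+2(k-k')$, which is at least a constant times $k$. The right side is therefore $O(n/k)$-Lipschitz in $k'$. It maps the bad set to a set of measure $O(ne^{-c_1d/2})$.

The conditional density of $R$ is proportional to $R^{d-1}e^{-n(R-\delta')^2/2}$ for some $|\delta'|\le\Delta$. Its logarithm is $O(n)$-Lipschitz on $[\Delta/2,2\Delta]$, so the density is $O(n)$ there. Since $R\to\Delta$, the probability that a bad level solves $v_{k'}=v$ is

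$$O(n^2e^{-c_1d/2})+o(1)\to0.$$

Proposition 1 completes the proof. $\square$

### Proof of Corollary 1

If $\nu\to0$, then $ns^2\asymp\{n/(k+d)\}/\log\{n/(k+d)\}\to\infty$. If $\nu\to\bar\Phi(t)>0$, then $ns^2\to\Phi(t)\bar\Phi(t)/\phi(t)^2$.

The square $[-|t|,|t|]^2$ lies in the disc of radius $\sqrt2|t|$. Comparing their Gaussian measures gives

$$4\Phi(t)\bar\Phi(t)=1-\{2\Phi(t)-1\}^2\ge e^{-t^2}=2\pi\phi(t)^2,$$

with equality only at $t=0$. Arguing along subsequences gives the claims about $ns^2$. The value of $v^*$ follows from (7) with $\nu\to1/2$ and $h_0\to\sqrt{2/\pi}$. $\square$
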